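# ADDITIVE COEFFICIENT MODELING WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The additive coefficient model is studied with no restriction on the regressors that enter linearly. For two or more tuning variables, one matrix equation determines the minimax risk of every linear combination of the coefficient functions, up to constants, for every sample size and every sequence or distribution of regressors. A recursive polynomial spline estimator attains this risk. The univariate rate is attainable when the regressors have a finite nonsingular second moment matrix. Under any lower moment condition, the additive model can be harder than its univariate counterpart by a power of the sample size. For autoregressions with exogenous tuning variables, the local minimax exponent is $r/\{1+r\min(\kappa,2)\}$, where $r$ is the smoothness and $\kappa$ is a tail index determined by the unknown coefficient functions.

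*Key words and phrases:* Dimensionality reduction, infinite variance, knot, minimax risk, random coefficient autoregression, random graph, varying coefficient model.

## 1. Introduction

Nonparametric regression on many predictors is feasible only if the regression function has some structure. A guiding idea is the dimensionality reduction principle of Stone (1985): a function built additively from univariate pieces should be estimable at the rate of a single piece. For pieces of smoothness $r$, this is ordinarily the rate $n^{-r/(2r+1)}$ of Stone (1982).

The additive coefficient model of Xue and Yang (2006a,b) applies this idea to the varying coefficient models of Hastie and Tibshirani (1993) and Chen and Tsay (1993). In vector notation it is

$$Y_i=T_i^\top\alpha(X_i)+\varepsilon_i,\qquad \alpha(x)=\alpha_0+\sum_{s=1}^{d_2}\alpha_s(x_s),\tag{1.1}$$

with regressors $T_i\in R^{d_1}$ and tuning variables $X_i\in[0,1]^{d_2}$. Xue and Yang (2006b) proved that polynomial splines attain the univariate rate, and replaced the usual boundedness of $T_i$ by moment conditions. Oracle properties were later obtained by Liu and Yang (2010) and Lee, Mammen and Park (2012). Minimax theory is given by Horowitz, Klemelä and Mammen (2006) for additive models, and by Klopp and Pensky (2015) and Benhaddou, Chokri and Pinschenat (2026) for varying coefficient models. In all of this work the regressors have at least two moments.

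Such conditions exclude behavior that the model itself produces. If $T_i$ consists of lagged responses, then (1.1) is a random difference equation, whose stationary solution can have infinite variance even with normal errors (Kesten (1973)). Large regressors are known to speed up estimation in parametric autoregression (Davis, Knight and Liu (1992)), and in varying coefficient models with integrated regressors (Cai, Li and Park (2009) and Xiao (2009)). In nonparametric estimation they also magnify approximation errors, so that one coefficient function can hide another. We know of no earlier minimax theory for (1.1) with infinite variance regressors.

In this paper we find the minimax risk for arbitrary regressors. Let $N$ be the positive definite solution of

$$N^{2r+1}=I+\sum_{i=1}^n\frac{T_iT_i^\top}{1+T_i^\top N^{-2r}T_i}.\tag{1.2}$$

Its eigenvalues act as numbers of knots, one for each eigendirection. For $d_2\ge2$, the minimax mean square risk for $v^\top\alpha_s$ is of order $v^\top N^{-2r}v$, with constants free of $n$, $v$ and the regressors. Thus the order of the risk is the same for all $d_2\ge2$. It can, however, be polynomially larger than for $d_2=1$. The dimensionality reduction principle is therefore false in general, and two moments is the exact threshold at which it is guaranteed. We also find the minimax exponent for autoregressions, which moves continuously from $r/(2r+1)$ to the noiseless value $r$ as the tails become heavier.

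Several ingredients have precedents. Equation (1.2) resembles the scatter equation of Maronna (1976) and the learning curve approximations of Sollich and Halees (2002), and we solve it by a contraction argument like that of Cohen and Peng (2015). Large regressors were downweighted by Ling (2005). Our recursion is a matrix version of the stochastic gradient methods of Tarrès and Yao (2014) and Zhang and Simon (2022). The lower bound uses the fact that additive functions interpolate on point sets without closed paths, an idea found in Diliberto and Straus (1951) and, for random graphs, in Czech, Havas and Majewski (1992). The faster univariate rate uses unusually close design points, as in Shen, Gao, Witten and Han (2020) and Gao and Han (2020).

Section 2 describes the model and solves (1.2). Section 3 gives the estimators and the main theorems, and Section 4 works out examples. The Appendix contains the assumptions and the longer proofs.

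## 2. The Model

Let $\chi=[0,1]^{d_2}$. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the Lebesgue $L_2$ norm, and $\preceq$ for the order of symmetric matrices. The components in (1.1) are identified by $\int_0^1\alpha_s=0$, so that $\|\alpha\|^2=|\alpha_0|^2+\sum_s\|\alpha_s\|^2$.

Fix $r>0$ and $B>0$, and put

$$a=2r+1,\qquad p=\lceil r\rceil-1.$$

The class $\mathcal A_r$ consists of those $\alpha$ for which $|\alpha_0|\le B$ and each $\alpha_s$ has Hölder norm at most $B$. This norm bounds the derivatives of orders $0,\ldots,p$ and the Hölder constant of order $r-p$ of the $p$th derivative. We call $\alpha$ *interior* if the bounds are strict.

Given the past and $T_i$, the vector $X_i$ has a density that is bounded above and below and is Hölder continuous of some order above $1/2$. The errors have conditional mean zero and bounded conditional variance. These are (C1) and (C2) in the Appendix. Three sampling schemes are considered.

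- *Fixed regressors.* The $T_i$ are arbitrary vectors, and the pairs $(X_i,\varepsilon_i)$ are independent.
- *I.i.d. regressors.* The triples $(T_i,X_i,\varepsilon_i)$ are i.i.d., and $T_i$ has an arbitrary law $P_T$.
- *Predetermined regressors.* Each $T_i$ may depend in any way on earlier observations.

In the first two schemes, define for $v\in R^{d_1}$

$$\mathcal R_{n,d_2}(v)=\inf_{\hat g}\sup E\|\hat g-v^\top\alpha_s\|^2.$$

The supremum is over $\alpha\in\mathcal A_r$ and all distributions satisfying (C1) and (C2), with the regressors or their law held fixed. By symmetry the risk does not depend on $s$.

Let $\mu=\sum_i\delta_{T_i}$ for fixed regressors and $\mu=nP_T$ for i.i.d. regressors. For a positive definite matrix $D$, set

$$A_\mu(D)=I+\int\frac{zz^\top}{1+z^\top D^{-2r}z}\,\mu(dz).$$

The integrand is bounded, so no moments are needed.

**Lemma 1.** *The equation $N^a=A_\mu(N)$ has a unique positive definite solution. For any positive definite $D$ and $\lambda\ge1$,*

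$$A_\mu(D)\succeq\lambda^{-1}D^a\ \Rightarrow\ N^{-2r}\preceq\lambda^{2r}D^{-2r},\qquad A_\mu(D)\preceq\lambda D^a\ \Rightarrow\ N^{-2r}\succeq\lambda^{-2r}D^{-2r}.$$

**Proof.** For $\Sigma=D^{-2r}$, put $F(\Sigma)=A_\mu(D)^{-2r/a}$. If $\Sigma\preceq\lambda\Sigma'$, then $A_\mu(D)\succeq\lambda^{-1}A_\mu(D')$. Inversion reverses the matrix order, and the power $2r/a<1$ preserves it by the Löwner–Heinz inequality. Hence $F(\Sigma)\preceq\lambda^{2r/a}F(\Sigma')$.

Thus $F$ is monotone, and is a strict contraction for the complete metric $\log\inf\{\lambda:\lambda^{-1}\Sigma'\preceq\Sigma\preceq\lambda\Sigma'\}$ of Thompson (1963). Its iterates converge to a unique fixed point $N^{-2r}$.

If $A_\mu(D)\succeq\lambda^{-1}D^a$, then $F(\lambda^{2r}\Sigma)\preceq\lambda^{4r^2/a}F(\Sigma)\preceq\lambda^{2r}\Sigma$. The iterates starting from $\lambda^{2r}\Sigma$ therefore decrease, which gives the first implication. The second is symmetric. ∎

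We call $N$ the *knot matrix*. Let $N_1\le\cdots\le N_{d_1}$ be its eigenvalues and $u_1,\ldots,u_{d_1}$ orthonormal eigenvectors. The diagonal entries of the equation give

$$N_l=N_l^{-2r}+\int\pi_l\,d\mu,\qquad \pi_l(z)=\frac{N_l^{-2r}(u_l^\top z)^2}{1+z^\top N^{-2r}z}.\tag{2.1}$$

In particular, $1\le N_l\le n+1$.

## 3. Polynomial Spline Estimation

### 3.1. The estimators

We use splines of degree $p$ on $2^j$ equal intervals, with no continuity constraint at the knots. Let $\Pi_j$ be the orthogonal projection of $L_2(\chi)$ onto sums of such splines in $x_1,\ldots,x_{d_2}$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$, and let $\Psi_j(x,x')$ be the kernel of $\Delta_j$. The Legendre basis on each interval and Taylor's theorem give

$$\Psi_j(x,x)\le d_2(p+1)^22^j,\qquad \|\Delta_j\alpha\|\le C2^{-jr}\quad(\alpha\in\mathcal A_r).\tag{3.1}$$

In this subsection, $N$ is any nonrandom positive definite matrix and $L\ge1$ is any number. Define

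$$w_i=(1+T_i^\top N^{-2r}T_i)^{-1/2},\qquad Z_i=w_iN^{-a/2}T_i,\qquad \beta=N^{a/2}\alpha.$$

Then $w_iY_i=Z_i^\top\beta(X_i)+w_i\varepsilon_i$ and $Z_i^\top NZ_i\le1$. With a sufficiently large constant $C_*$, let

$$R=C_*L^{4a+5},\qquad t_i=\frac{i+1}{n+1},\qquad \Gamma_j=(R2^j)^aN^{-a},\qquad H_{ij}=t_i\Gamma_j+\sum_{k\le i}t_k^aZ_kZ_k^\top.$$

Start from $\hat\beta_{0j}=0$, write $\hat\beta_i=\sum_{j\ge0}\hat\beta_{ij}$, and update by

$$\hat\beta_{ij}=\hat\beta_{i-1,j}+H_{ij}^{-1}\Big\{c_1^{-1}t_i^a\hat\varepsilon_iZ_i\Psi_j(X_i,\cdot)-\frac{\Gamma_j\hat\beta_{i-1,j}}{n+1}\Big\}.\tag{3.2}$$

Here $\hat\varepsilon_i=w_iY_i-Z_i^\top\hat\beta_{i-1}(X_i)$, and $c_1$ is the lower density bound in (C1). The $j$th term of $\hat\beta_i$ is uniformly $O(2^{-2rj})$, so the series converges. The estimator is $\hat\alpha=N^{-a/2}\hat\beta_n$, and its components are obtained by centering.

Write $G_i=\sum_{k\le i}Z_kZ_k^\top$. The regressors are called *$(N,L)$-balanced* if

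$$L^{-1}t_iI-LN^{-1}\preceq G_i\preceq Lt_iI+LN^{-1},\qquad 0\le i\le n.\tag{3.3}$$

This event is observable.

**Theorem 1.** *Under* (C1) *and* (C2), *for predetermined regressors, $d_2\ge1$ and $\alpha\in\mathcal A_r$,*

$$E\big[\|N^r(\hat\alpha-\alpha)\|^2\,1\{(3.3)\text{ holds}\}\big]\le CR^a.$$

*The constants $C$ and $C_*$ depend only on $r,B,d_1,d_2$ and the constants in* (C1) *and* (C2).

### 3.2. Knot number selection

For fixed or i.i.d. regressors we are free to reorder the observations.

**Lemma 2.** *If $N$ solves* (1.2), *the regressors can be ordered so as to be $(N,d_1^2+2)$-balanced.*

**Proof.** The Steinitz lemma of Grinberg and Sevast'yanov (1980) states that vectors of norm at most one with sum zero, in a normed space of dimension $q$, can be ordered so that all partial sums have norm at most $q$. Apply it to $N^{1/2}(Z_iZ_i^\top-G_n/n)N^{1/2}$ with the operator norm. This gives $\pm\{G_i-(i/n)G_n\}\preceq d_1^2N^{-1}$. Now use $G_n=I-N^{-a}$, $0\le t_i-i/n\le1/(n+1)$ and $I\preceq N\preceq(n+1)I$. ∎

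Let $\tilde\alpha$ be the estimator (3.2) with the solution of (1.2), this ordering and $L=d_1^2+2$. It requires no knowledge of $P_T$.

**Theorem 2.** *Let the regressors be fixed or i.i.d., let $N$ be the knot matrix of $\mu$, and let $d_2\ge2$. For all $n$ and $v$,*

$$c\,v^\top N^{-2r}v\le\mathcal R_{n,d_2}(v)\le C\,v^\top N^{-2r}v.$$

*The positive constants $c$ and $C$ do not depend on $n$, $v$, the regressors or their law. The estimator $\tilde\alpha$ attains the upper bound for all $v$ and $s$ simultaneously. The upper bound also holds for $d_2=1$.*

### 3.3. Dimensionality reduction

The restriction $d_2\ge2$ in Theorem 2 cannot be dropped. Let $\mathbf e_1$ be the first coordinate vector.

**Theorem 3.** *Let the regressors be i.i.d. and $d_2\ge2$.*

(i) *If $N_{d_1}/N_1$ stays bounded as $n\to\infty$, then $\mathcal R_{n,d_2}(v)\asymp\mathcal R_{n,1}(v)$. In particular, if $ETT^\top$ is finite and nonsingular, both are of order $|v|^2n^{-2r/(2r+1)}$.*

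(ii) *Let $r>1/2$ and $d_1=2$. There are a law $P_T$ with Pareto tails and $\delta>0$ such that, for all large $n$,*

$$\mathcal R_{n,d_2}(\mathbf e_1)\ge n^\delta\,\mathcal R_{n,1}(\mathbf e_1).\tag{3.4}$$

(iii) *Let $r>1/2$ and $d_1=2$. For every $0<q<2$ there are a law with $E|T|^q<\infty$ and $\delta>0$ such that* (3.4) *holds for infinitely many $n$.*

The reason is geometric. With one tuning variable, a few observations lie unusually close together, and differencing them removes the effect of a dominant regressor. With two tuning variables, observations that are close in one coordinate are typically far apart in the other. Cancellation then requires a closed cycle of coincidences, and such cycles are rare.

### 3.4. Autoregression

Now let $T_i=(Y_{i-1},\ldots,Y_{i-d_1})^\top$, with fixed initial values. Let the $X_i$ be i.i.d. with a density satisfying (C1), and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of them. Stationarity is not assumed.

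Let $M(x)$ be the companion matrix with first row $\alpha(x)^\top$, so that $T_{i+1}=M(X_i)T_i+\varepsilon_i\mathbf e_1$. Put $P_k=M(X_k)\cdots M(X_1)$, $P_0=I$, and

$$\Lambda(q)=\lim_{k\to\infty}k^{-1}\log E|P_k|^q,\qquad \kappa=\inf\{q>0:\Lambda(q)>0\}\in[0,\infty].$$

The limit exists by submultiplicativity. When $0<\kappa<\infty$, this is the index in the tail theorem of Kesten (1973). For $d_1=1$ it solves $E|\alpha(X)|^\kappa=1$.

The observations can no longer be reordered. Instead, let $K$ and $L$ range over the powers of two in $[1,n]$. Among the pairs for which the regressors are $(KI,L)$-balanced, choose one minimizing $R^aK^{-2r}$. Let $\check\alpha$ be the corresponding estimator (3.2), or zero if there is no such pair. This rule does not use $\kappa$.

**Theorem 4.** *Let $d_2\ge1$, and let $\alpha^0\in\mathcal A_r$ be interior and satisfy* (C3). *With $\kappa$ the index of $\alpha^0$, put*

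$$\varrho=\frac{r}{1+r\min(\kappa,2)}.$$

*For every $\epsilon>0$ and every sufficiently small supremum norm neighborhood $\mathcal U$ of $\alpha^0$ in $\mathcal A_r$,*

$$\sup_{\alpha\in\mathcal U}P_\alpha\big(\|\check\alpha-\alpha\|>n^{-\varrho+\epsilon}\big)\to0,$$

*while for every unit vector $v$ and every $s$,*

$$\liminf_{n\to\infty}\ \inf_{\hat g}\sup_{\alpha\in\mathcal U}P_\alpha\big(\|\hat g-v^\top\alpha_s\|\ge n^{-\varrho-\epsilon}\big)\ge\tfrac18.$$

Theorem 4 identifies the exponent only, and does not cover tuning variables that are themselves lagged responses. All the estimators above take $r$ and the constants of the model as known.

## 4. Examples

The rates below refer to the $L_2$ error. In the first three examples $d_2\ge2$, and we combine Theorem 2 with Lemma 1.

### 4.1. A common tail index

Suppose that $P(|v^\top T|>z)\asymp z^{-\kappa}$ for $z\ge1$, uniformly over unit vectors $v$, with $0<\kappa<2$. Then

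$$E\frac{(v^\top T)^2}{1+|T|^2/z^2}\asymp z^{2-\kappa}.$$

Hence $D=n^{1/(1+\kappa r)}I$ satisfies $A_\mu(D)\asymp D^a$, and the minimax rate is $n^{-r/(1+\kappa r)}$. It is faster than $n^{-1/2}$ when $\kappa<2-1/r$.

### 4.2. A quadratic in a heavy tailed variable

Let $T=(Z,Z^2)^\top$, with $Z$ symmetric and $P(|Z|>z)\asymp z^{-\kappa}$, $0<\kappa<2$. Take $D=\mathrm{diag}(D_1,D_2)$ with

$$D_2=n^{2/(2+\kappa r)},\qquad D_1=D_2^{(r+1)/(2r+1)}.$$

The denominator in $A_\mu(D)$ is of order $1+Z^4D_2^{-2r}$, and the off-diagonal entries vanish by symmetry. Integration gives $A_\mu(D)\asymp D^a$.

For Cauchy $Z$ and $r=2$, the coefficients of $Z$ and $Z^2$ have rates $n^{-3/5}$ and $n^{-1}$. Without the quadratic term the first rate would be $n^{-2/3}$. Thus the rate for a coefficient is not determined by the tail of its own regressor.

### 4.3. Integrated regressors

For fixed regressors let $D^a=I+\sum_iT_iT_i^\top$. If $\max_iT_i^\top D^{-2r}T_i$ is bounded, the risk is of order $v^\top D^{-2r}v$. A path with $\sum_iT_iT_i^\top\asymp n^2I$ and $\max_i|T_i|^2=O(n)$ meets this condition when $r\ge1/2$. The minimax rate is then $n^{-2r/(2r+1)}$, in agreement with the kernel rates known for functional coefficient cointegration.

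### 4.4. A first order autoregression

Let $d_1=1$ and $\alpha^0(x)=bx_1$, with $b>0$ and $X$ uniform. Then $e^{\Lambda(q)}=b^q/(1+q)$. For $r=2$, Theorem 4 gives the following exponents.

| $b$ | $\kappa$ | $\varrho$ |
|---|---|---|
| $b\le\sqrt3$ | at least $2$ | $2/5$ |
| $b=2$ | $1$ | $2/3$ |
| $b=9/4$ | $1/2$ | $1$ |
| $b\ge e$ | $0$ | $2$ |

## Appendix

### A.1. Assumptions and notations

There is a filtration for which $T_i$ is $\mathcal F_{i-1}$-measurable and $(X_i,\varepsilon_i)$ is $\mathcal F_i$-measurable. For fixed or i.i.d. regressors, $\mathcal F_i$ is generated by all the regressors and the first $i$ pairs.

(C1) *Given $\mathcal F_{i-1}$, $X_i$ has a density $f_i$ on $\chi$ with $0<c_1\le f_i\le c_2$ and $|f_i(x)-f_i(x')|\le c_3|x-x'|^\gamma$, where $1/2<\gamma\le1$.*

(C2) *$E(\varepsilon_i\mid\mathcal F_{i-1},X_i)=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1},X_i)\le\sigma^2$, where $\sigma>0$.*

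(C3) *The matrices $M(x)$, $x\in\chi$, have no common complex eigenvalue, and $\Lambda$ has at most one zero in $(0,\infty)$.*

Assumption (C1) is a conditional, Hölder continuous version of the density condition of Stone (1985) and Xue and Yang (2006b), and is not implied by theirs.

Assumption (C3) is used only in Theorem 4. For $d_1=1$ it says that $\alpha$ is not constant. In general, $\Lambda$ is convex and $\Lambda(q)/q$ is nondecreasing. If the top Lyapunov exponent is nonzero, then $\Lambda(q)$ has its sign for small $q$, so the second part of (C3) holds. Under (C3), $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$.

Below, $d=d_1$, $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product, and $\|g\|_H^2=\int g^\top Hg$. The constants $c$ and $C$ may change from line to line.

### A.2. Technical lemmas

Fix $\zeta\in(1/2,\gamma)$. For an integer $m\ge0$, define

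$$\omega_j=\min\{1,2^{-2\zeta(j-m)}\},\qquad \Omega_m=\sum_j\omega_j\Delta_j.$$

Since $2\zeta>1$, we have $\sum_j\omega_j2^j\le C2^m$.

**Lemma A.1.** *There is a constant $m_0$ such that, for $m\ge m_0$, every additive $g\in L_2(\chi)$ and every density $f$ as in* (C1),

$$\langle\Omega_mg,fg\rangle\ge\tfrac12c_1\langle\Omega_mg,g\rangle.$$

**Proof.** On additive functions, $\Pi_k$ agrees with the projection onto tensor product splines. Hence $\Delta_kg$ is orthogonal to all tensor product splines of level $k-1$. These include the product of $\Pi_jg$, $j<k$, with any function that is constant on the cubes of level $k-1$. Approximating $f$ by such a function gives

$$|\langle f\Pi_jg,\Delta_kg\rangle|\le C2^{-k\gamma}\|\Pi_jg\|\,\|\Delta_kg\|,\qquad j<k.$$

Let $Q=\langle\Omega_mg,g\rangle$. Then $\omega_j\|\Pi_jg\|^2\le Q$ and $\omega_k\|\Delta_kg\|^2\le Q$. Since $\Omega_m=\sum_{j\ge m}(\omega_j-\omega_{j+1})\Pi_j$,

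$$\langle\Omega_mg,fg\rangle\ge c_1Q-CQ\sum_{j\ge m}\sum_{k>j}2^{-k\gamma}2^{\zeta(k-j)}\ge(c_1-C2^{-m\gamma})Q.\qquad∎$$

**Lemma A.2.** *Suppose that the inequalities in* (3.3) *hold up to index $i$, and $R\ge4$. Put $\ell=2(2L^2)^{a+1}$ and $\xi_k=t_k^aZ_k^\top(t_k^aI+N^{-a})^{-1}Z_k$. Then*

$$H_{ij}\succeq\ell^{-1}t_i(t_i^aI+\Gamma_j),\qquad \sum_{k\le i}\xi_k\le2dLt_i.$$

**Proof.** Let $x=t_i/(2L^2)$. By (3.3), the sum of $Z_kZ_k^\top$ over $k\le i$ with $t_k>x$ is at least $L(xI-2N^{-1})$. This sum is nonnegative definite, so it is also at least $xI-2N^{-1}$. Thus

$$H_{ij}\succeq t_i\Gamma_j+x^a(xI-2N^{-1}).$$

The inequality $x^{a-1}y\le x^a+y^a$, with $y=4/N_l$, gives $2x^aN^{-1}\preceq(x/2)(x^aI+\Gamma_j)$. Hence $H_{ij}\succeq(x/2)(x^aI+\Gamma_j)$, which proves the first claim. For the second,

$$\sum_{k\le i}\xi_k\le\sum_l\min(1,t_iN_l)\,u_l^\top G_iu_l\le\sum_l\min(1,t_iN_l)\,L(t_i+N_l^{-1})\le2dLt_i.\qquad∎$$

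The next lemma is the only one that needs $d_2\ge2$. Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_j\psi(\cdot-j)=1$. For an integer $K\ge1$, consider

$$g(x)=\sum_{s=1}^2\sum_{j=0}^K\theta_{sj}\psi(Kx_s-j),\qquad \bar g(x)^2=\sum_{s=1}^2\sum_{j=0}^K\theta_{sj}^21\{|Kx_s-j|<1\}.\tag{A.1}$$

Then $g^2\le2\bar g^2$ and $|\theta|^2\le K\|\bar g\|^2$.

Given a finite set $\mathcal W\subset\chi$, join two points by an edge of color $s\in\{1,2\}$ if their $s$th coordinates differ by less than $2/K$. Call $\mathcal W$ *good* if every cycle has a single color, a double edge being counted as a cycle. Let $\mathcal C(x)$ be the component of $x$ in the graph on $\mathcal W\cup\{x\}$, and let $S(x)$ be its size.

**Lemma A.3.** (i) *If $\mathcal W$ is good, then for any target values $\rho(W)$ there is a function* (A.1) *with $g=\rho$ on $\mathcal W$ and*

$$\bar g(x)^2\le36S(x)\sum_{W\in\mathcal C(x)\cap\mathcal W}\rho(W)^2.$$

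(ii) *Let $\mathcal W$ consist of $m\le K/(100d)$ independent uniform points, and let $W_0$ be a further one. Then $\mathcal W$ is good with probability at least $1-0.01/d$, and $P\{S(W_0)>j\}\le4^{-j}$.*

**Proof.** (i) Give an oriented edge from $W$ to $W'$ the increment $0$ if its color is 1, and $\rho(W')-\rho(W)$ if its color is 2. The increments sum to zero around every cycle. They are therefore the increments of a function $b_1$ that vanishes at one point of each component.

Put $b_2=\rho-b_1$. Each $b_s$ is constant along edges of color $s$, and is bounded by three times the sum of $|\rho|$ over the component. Set $\theta_{sj}=b_s(W)$ if some $W$ has $|KW_s-j|<1$, and $\theta_{sj}=0$ otherwise. This is well defined, and $g=b_1+b_2=\rho$ on $\mathcal W$. At most four coefficients enter $\bar g(x)$, and the nonzero ones come from points of $\mathcal C(x)$. The Cauchy–Schwarz inequality gives the bound.

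(ii) In a cycle of length $j$ that uses both colors, the edges of each color form disjoint paths. The two coordinates are independent, so this cycle is present with probability at most $(4/K)^j$. There are at most $(2m)^j$ such cycles, and $\sum_{j\ge2}(8m/K)^j\le0.01/d$.

If $S(W_0)>j$, the graph contains a tree on $W_0$ and $j$ other points. By Cayley's formula, this has probability at most $\binom mj(j+1)^{j-1}(8/K)^j\le(8em/K)^j\le4^{-j}$. ∎

Fix a smooth nonzero $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. The following lemma combines Assouad's method (Tsybakov (2009)) with stopping of the Hellinger process (Jacod and Shiryaev (2003)).

**Lemma A.4.** *Let the $X_i$ be i.i.d. with density at most $c_2$, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of them. Let the regressors be either independent of both or lagged responses. For interior $\alpha^0$ and $|v|=1$, there are $c,c'>0$ with the following property. Suppose that an integer $K\ge1$ satisfies*

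$$\sum_iE_\alpha\min(1,|T_i|^2K^{-2r})\le cK$$

*for all $\alpha\in\mathcal A_r$ with $\|\alpha-\alpha^0\|_\infty\le K^{-r}$. Then, for every estimator $\hat g$, one of these $\alpha$ has $P_\alpha(\|\hat g-v^\top\alpha_s\|\ge c'K^{-r})\ge1/8$.*

**Proof.** Consider $\alpha^0+c''K^{-r}v\sum_{j=0}^{K-1}\eta_j\varphi(Kx_s-j)$, with $\eta\in\{0,1\}^K$ and $c''$ small. For two neighboring $\eta$, the conditional Hellinger affinity of observation $i$ is $1-h_i$, where $h_i$ is $\mathcal F_{i-1}$-measurable and $h_i\le CK^{-1}\min(1,|T_i|^2K^{-2r})$.

Let $\tau$ be the last $i\le n$ with $\sum_{k\le i}h_k\le1/32$. It is a stopping time. The square root of the likelihood ratio, divided by $\prod_{k\le i}(1-h_k)$, is a martingale with mean one. The laws stopped at $\tau$ thus have affinity at least $31/32$, and total variation distance at most $1/4$. For small $c$, Markov's inequality gives $P(\tau<n)\le1/4$. The full laws are therefore within $1/2$.

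By Assouad's lemma, every estimator of $\eta$ has expected Hamming error at least $K/4$ for some $\eta$. Its error is then at least $K/8$ with probability at least $1/8$. Apply this to the $\eta$ whose function is nearest to $\hat g$. ∎

**Lemma A.5.** *Let $d_1=2$, $d_2=1$, $k=\lceil r\rceil$, $0<\epsilon<1$ and $k/(k+1)<\theta<1$. Put $M=m^{r(1+\epsilon)}$. Suppose that at least $m/2$ fixed regressors lie in each of the sets*

$$\{0\}\times[M,2M]\quad(\textit{type }0),\qquad [m^r,\infty)\times[M,2M]\quad(\textit{type }1).$$

*Then $\mathcal R_{n,1}(\mathbf e_1)\le Cm^{-2r(1-\epsilon\theta)}$ for large $m$.*

**Proof.** Divide $[0,1]$ into equal cells of length $h\asymp m^{-1+\epsilon\theta}$, their number being a multiple of $2k$. Divide each cell into $\lceil m^\epsilon\rceil$ bins of length $h'$, and each bin into $2k$ equal parts. Call a bin complete if it contains a design point of type 1, and each of its $k$ odd-numbered parts contains one of type 0.

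By (C1), each $X_i$ is uniform with probability $c_1$. Outside an event of probability $O(e^{-cm})$, the two types of points can therefore be coupled to contain independent Poisson processes of rate $c_1m/8$. For these processes the bins are complete independently, each with probability at least $c(mh')^{k+1}$. Now $m^\epsilon(mh')^{k+1}\asymp m^{\epsilon\{(k+1)\theta-k\}}$ is a positive power of $m$. Hence every cell contains a complete bin, except with probability smaller than any power of $1/m$. On the exceptional event use the estimate zero.

Write $\alpha=(g_1,g_2)^\top$ and condition on the design. In a complete bin, interpolate $Y_i/T_{i2}$ by a polynomial of degree $k-1$, using one type 0 point from each odd-numbered part. The nodes are separated by at least $h'/(2k)$. The interpolant $\hat g_2$ thus has root mean square error at most $C(h'^r+1/M)$ throughout the bin.

At a type 1 point of the bin, $\{Y_i-T_{i2}\hat g_2(X_i)\}/T_{i1}$ estimates $g_1(X_i)$ with root mean square error at most $Cm^{-r}(Mh'^r+1)\le Ch^r$. In each group of $2k$ consecutive cells, interpolate one such value from each odd-numbered cell. This estimates $g_1$ with integrated mean square error $O(h^{2r})$, and centering does not increase the error. ∎

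### A.3. Proof of the upper bounds

**Proof of Theorem 1.** We may assume that (3.3) holds at $i=0$. Let $\nu$ be the last index up to which it holds without interruption. Then $\{\nu\ge i\}\in\mathcal F_{i-1}$. For $m\ge m_0$, put

$$e_i=\hat\beta_i-\beta,\qquad V_i^m=\sum_j\omega_j\|\Delta_je_i\|_{H_{ij}}^2,\qquad U_i=t_i^{a-1}\|N^{-1/2}e_i\|^2.$$

The $Z_i$ are bounded, so induction in (3.2) shows that $EU_i<\infty$. Our goal is to bound $E[U_n1\{\nu=n\}]$.

*Step 1: one update.* Let $\delta=1/(n+1)$ and $g=Z_i^\top e_{i-1}$. Then $\hat\varepsilon_i=w_i\varepsilon_i-g(X_i)$. Since $Z_i^\top NZ_i\le1$, we have $\|g\|\le\|N^{-1/2}e_{i-1}\|$.

Fix $j$ and abbreviate $e=\Delta_je_{i-1}$, $b=\hat\beta_{i-1,j}$ and $F=c_1^{-1}t_i^a\hat\varepsilon_iZ_i\Psi_j(X_i,\cdot)$. We have $H_{ij}=H_{i-1,j}+t_i^aZ_iZ_i^\top+\delta\Gamma_j$ and $H_{ij}\succeq2\delta\Gamma_j$. Expanding the square in (3.2) gives

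$$\begin{aligned}\|\Delta_je_i\|_{H_{ij}}^2\le{}&\|e\|_{H_{i-1,j}}^2+t_i^a\|\Delta_jg\|^2+2\langle e,F\rangle+2\|F\|_{H_{ij}^{-1}}^2\\&+\delta\big\{\|e\|_{\Gamma_j}^2-2\langle e,\Gamma_jb\rangle+\|b\|_{\Gamma_j}^2\big\}.\end{aligned}$$

By (3.1), the expression in braces is $\|\Delta_j\beta\|_{\Gamma_j}^2=(R2^j)^a\|\Delta_j\alpha\|^2\le CR^a2^j$.

Multiply by $\omega_j$, sum over $j$ and condition on $\mathcal F_{i-1}$. The second and third terms contribute

$$t_i^a\big\{\langle\Omega_mg,g\rangle-2c_1^{-1}\langle\Omega_mg,f_ig\rangle\big\}\le0,$$

by Lemma A.1. On $\{\nu\ge i\}$, Lemma A.2 and $\Gamma_j\succeq N^{-a}$ give $t_i^{2a}Z_i^\top H_{ij}^{-1}Z_i\le\ell t_i^{a-1}\xi_i$. Also $E(\hat\varepsilon_i^2\mid\mathcal F_{i-1})\le\sigma^2+c_2\|g\|^2$ and $t_i\le2t_{i-1}$. On this event, therefore,

$$E(V_i^m\mid\mathcal F_{i-1})\le V_{i-1}^m+C_12^m\big\{R^a\delta+\ell\xi_i(1+U_{i-1})\big\}.$$

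Likewise $V_0^m\le C_12^mR^at_0$. Define

$$J_i=C_1R^at_i+C_1\ell\sum_{k\le i\wedge\nu}\xi_k(1+U_{k-1}),\qquad \bar J=\max_{0\le i\le n}\frac{EJ_i}{t_i}<\infty.$$

Then $V_{i\wedge\nu}^m-2^mJ_i$ is a supermartingale with nonpositive initial value. For every stopping time $\tau\le\nu$ and $0<t\le1$, optional stopping yields

$$E[V_\tau^m1\{t_\tau\le t\}]\le2^m\bar Jt.\tag{A.2}$$

*Step 2: passing to the loss.* Set

$$b_j(t)=\sum_l\frac{y_{jl}}{1+y_{jl}^a},\qquad y_{jl}=\frac{R2^j}{N_lt}.$$

Since $a>1$, we have $\sum_jb_j(t)\le C$. Also $b_j(t')\le2b_j(t)$ for $t/2<t'\le t$. For $i\le\nu$, Lemma A.2 and the inequality $\|\Delta_je_i\|_{H_{ij}}^2\le V_i^{j\vee m_0}$ imply

$$U_i\le\frac\ell R\sum_jb_j(t_i)\frac{V_i^{j\vee m_0}}{2^jt_i}.$$

Together with (A.2), this gives

$$E[U_\tau1\{t/2<t_\tau\le t\}]\le C\ell\bar J/R.\tag{A.3}$$

*Step 3: bounding $\bar J$.* For $y\ge0$, let $\tau(y)$ be the last $i\le\nu$ with $\sum_{k\le i}\xi_k\le y$. It is a stopping time because $\xi_k$ is $\mathcal F_{k-1}$-measurable. For $k\le\nu$, it equals $k-1$ on an interval of length $\xi_k$. By Lemma A.2,

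$$\sum_{k\le\nu}\xi_kU_{k-1}1\{t/2<t_{k-1}\le t\}\le\int_0^{4dLt}U_{\tau(y)}1\{t/2<t_{\tau(y)}\le t\}\,dy.$$

Take expectations, use (A.3), and sum over $t=t_i,t_i/2,t_i/4,\ldots$. The result is

$$\bar J\le C_1R^a+CL\ell+CL\ell^2\bar J/R.$$

Here $L\ell^2$ is a constant multiple of $L^{4a+5}$, and the constants do not depend on $C_*$. For large $C_*$ the last term is at most $\bar J/2$, so $\bar J\le CR^a$. Finally, apply (A.3) with $\tau=\nu$ and $t=1$, and note that $U_n=\|N^r(\hat\alpha-\alpha)\|^2$. ∎

**Proof of the upper bound in Theorem 2.** For fixed regressors, combine Theorem 1 and Lemma 2 with

$$\|v^\top(\tilde\alpha_s-\alpha_s)\|^2\le v^\top N^{-2r}v\,\|N^r(\tilde\alpha-\alpha)\|^2.$$

For i.i.d. regressors, conditioning gives the bound $CE(v^\top\hat N^{-2r}v)$, where $\hat N$ solves (1.2). It remains to compare $\hat N$ with the knot matrix $N$ of $nP_T$.

Form the $Z_i$ with $N$, and let $Q=N^{-a}+G_n$, so that $EQ=I$. In the eigenbasis of $N$, the variable $(N_lN_{l'})^{1/4}(Q-I)_{ll'}$ is a sum of independent centered terms bounded by 2. Its variance is at most one, because $Z_{il}^2\le1/N_l$ and $\sum_iEZ_{il}^2\le1$. Let $x$ be the larger of 1 and $2d$ times the maximum absolute value of these variables. By Bernstein's inequality, each moment of $x$ is bounded uniformly in $n$ and $P_T$.

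We have both $Q\succeq I-(x/2)N^{-1/2}$ and $Q\succeq N^{-a}$. Average these inequalities with weights $\theta=x^{-2a-1}/2$ and $1-\theta$. Considering $N_l\ge x^2$ and $N_l<x^2$ separately gives $Q\succeq(\theta/2)I$. Lemma 1, applied to the empirical measure with $D=N$, yields $\hat N^{-2r}\preceq(4x^{2a+1})^{2r}N^{-2r}$. Take expectations. ∎

### A.4. Proof of the lower bound in Theorem 2

Take the $X_i$ uniform and the errors $N(0,\sigma^2)$, all independent and independent of the regressors. Let $s=1$. We construct a prior depending only on $N$ and $v$, and bound its Bayes risk for every sequence of regressors satisfying

$$\sum_i\pi_{ik}\le2dN_k\quad(1\le k\le d),\qquad \pi_{ik}=\pi_k(T_i).\tag{A.4}$$

By (2.1), this holds for fixed regressors. For i.i.d. regressors it holds with probability at least $1/2$, by Markov's inequality. Both cases of the theorem will follow.

Write $v_k=u_k^\top v$ and $z_{ik}=N_k^{-r}u_k^\top T_i$. Choose $l$ to maximize $|v_k|N_k^{-r}$. We perturb $\alpha$ in direction $u_l$ and hide the perturbation by corrections in directions $u_l,\ldots,u_d$.

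*Step 1: the prior.* Let $C_0\ge4d^3$ be a constant to be chosen, and put

$$K=\lceil N_l\rceil,\qquad m_k=\lceil C_0N_k\rceil,\qquad K_k=100d^2m_k.$$

Consider the functions

$$c_4\Big\{N_l^{-r}u_l\varphi_\eta(x_1)+\sum_{k\ge l}N_k^{-r}u_kg_k(x)\Big\},\qquad \varphi_\eta(x_1)=\sum_{j=0}^{K-1}\eta_j\varphi(Kx_1-j),\tag{A.5}$$

where $g_k$ has the form (A.1) with $K_k$ in place of $K$. Give all the coefficients independent densities $\cos^2(\pi\theta/2)$ on $[-1,1]$. For a small $c_4$ depending on $C_0$, this prior is supported in $\mathcal A_r$.

Given the design, the model is a normal linear model $Y=\Xi\theta+\varepsilon$ in the full coefficient vector $\theta$. The van Trees inequality (Gill and Levit (1995)) states that, for any linear functional $\Phi$, any estimator $\hat\Phi$ and any vector $\vartheta\ne0$,

$$E\big[\{\hat\Phi-\Phi(\theta)\}^2\mid\text{design}\big]\ge\frac{\Phi(\vartheta)^2}{\pi^2|\vartheta|^2+\sigma^{-2}|\Xi\vartheta|^2}.\tag{A.6}$$

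The vector $\vartheta$ may depend on the design and need not lie in the support of the prior. For each sign vector $\eta\in\{-1,1\}^K$, we complete $\eta$ to a suitable $\vartheta$ by choosing $g_l,\ldots,g_d$.

*Step 2: the corrections.* For $k\ge l$, let

$$E_k=\{i:\pi_{ik'}\ge1/(2d)\text{ for some }k'\le k\},\qquad E_{l-1}=\emptyset.$$

By (A.4), $E_k$ has at most $4d^3N_k\le m_k$ elements. Call $E_k\setminus E_{k-1}$ *class $k$*. Enlarge it to exactly $m_k$ elements by adding dummy indices, which carry independent uniform points and the target value zero. Let $\mathcal W_k$ be the set of points in classes $l,\ldots,k$, with its graph formed at scale $K_k$.

Put $h_l=\varphi_\eta+g_l$, and $h_k=g_k$ for $k>l$. Construct the $g_k$ successively by Lemma A.3(i) on $\mathcal W_k$, taking $g_k=0$ if $\mathcal W_k$ is not good. The targets for $g_k$ are zero on earlier classes. On the genuine indices of class $k$ they are

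$$\rho(X_i)=-\varphi_\eta(X_{i1})\quad(k=l),\qquad \rho(X_i)=-\frac1{z_{ik}}\sum_{l\le k'<k}z_{ik'}h_{k'}(X_i)\quad(k>l).$$

In the second case $\pi_{ik}\ge1/(2d)$, and so

$$\rho(X_i)^2\le2d^2\sum_{l\le k'<k}\pi_{ik'}h_{k'}(X_i)^2.\tag{A.7}$$

With probability at least $0.99$ all the $\mathcal W_k$ are good, and then

$$\sum_{k\ge l}z_{ik}h_k(X_i)=0\qquad(i\in E_d).\tag{A.8}$$

*Step 3: the size of the corrections.* Generate each class by drawing $m_k$ independent uniform points, and then assigning them to its indices by an independent uniform permutation. Let $\mathcal G$ be generated by all these points, without the assignments. Define

$$q_k(x)=E\{h_k(x)^2\mid\mathcal G\},\qquad \bar q_k(x)=E\{\bar g_k(x)^2\mid\mathcal G\}.$$

These functions depend only on the points in classes $l,\ldots,k$.

The assignment in class $k$ is independent of the earlier $h_{k'}$. Averaging over it, and using (A.4) and (A.7), we get $E\{\rho(W)^2\mid\mathcal G\}\le Q_k(W)$ for each point $W$ of class $k$, where

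$$Q_l=\frac{4d^3}{C_0},\qquad Q_k=\frac{4d^3}{C_0N_k}\sum_{l\le k'<k}N_{k'}q_{k'}\quad(k>l).$$

Let $W_0$ be an independent uniform point, and let $S=S(W_0)$ refer to the graph on $\mathcal W_k\cup\{W_0\}$. For $b\ge1$, Lemma A.3(i) and Hölder's inequality give

$$E\bar q_k(W_0)^b\le36^b\sum_{W\text{ in class }k}E\big[S^{2b-1}1\{W\in\mathcal C(W_0)\}Q_k(W)^b\big].$$

The function $Q_k$ depends only on earlier classes. Exchanging $W$ and $W_0$ therefore replaces $Q_k(W)$ by $Q_k(W_0)$ without changing the expectation. Hence the right side is at most $36^bE[S^{2b}Q_k(W_0)^b]$. By the Cauchy–Schwarz inequality and Lemma A.3(ii),

$$\{E\bar q_k(W_0)^b\}^{1/b}\le C_b\{EQ_k(W_0)^{2b}\}^{1/(2b)}.$$

Apply this with $b=2^{d-k}$ for $k=l,\ldots,d$ in turn, using $q_l\le2+4\bar q_l$ and $q_k\le2\bar q_k$ for $k>l$. Induction bounds the left side by $CN_l/(C_0N_k)$, with $C$ depending only on $d$. In particular,

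$$E\|\bar g_k\|^2\le\frac{CN_l}{C_0N_k},\qquad E\|h_k\|^2\le\frac{CN_l}{N_k}.\tag{A.9}$$

*Step 4: conclusion.* By (A.9), we can fix $C_0$ so large that $\sum_k\|g_k\|\le\|\varphi\|/2$ with probability at least $0.9$. The resulting coefficient vector satisfies

$$E|\vartheta|^2\le K+\sum_kK_kE\|\bar g_k\|^2\le CN_l.$$

For $i\notin E_d$ we have $\sum_k\pi_{ik}<1/2$, so $z_{ik}^2\le2\pi_{ik}$. Moreover, $X_i$ is then independent of all the $h_k$. Thus (A.4) and (A.9) give

$$E\sum_{i\notin E_d}\Big\{\sum_{k\ge l}z_{ik}h_k(X_i)\Big\}^2\le4d^2\sum_{k\ge l}N_kE\|h_k\|^2\le CN_l.$$

Let $\Phi=\langle v^\top\alpha_1,\varphi_\eta\rangle$. Since $\int\varphi_\eta=0$, this equals $\int_\chi v^\top\alpha(x)\varphi_\eta(x_1)\,dx$. By (A.5) and the choice of $l$,

$$|\Phi(\vartheta)|\ge c_4|v_l|N_l^{-r}\|\varphi\|\Big(\|\varphi\|-\sum_k\|g_k\|\Big).$$

By (A.8) and Markov's inequality, with probability at least $1/2$ the numerator in (A.6) is at least $cv_l^2N_l^{-2r}$ and the denominator is at most $CN_l$. Under the prior, every estimator therefore satisfies

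$$E\langle\hat g-v^\top\alpha_1,\varphi_\eta\rangle^2\ge cv_l^2N_l^{-2r-1}$$

for every sign vector $\eta$. By Bessel's inequality, the average of the left side over $\eta$ is at most $K^{-1}E\|\hat g-v^\top\alpha_1\|^2$. The Bayes risk is thus at least $cv_l^2N_l^{-2r}\ge(c/d)\,v^\top N^{-2r}v$. ∎

### A.5. Proof of Theorem 3

(i) For $K\ge N_d$, (2.1) gives $nE\min(1,|T|^2K^{-2r})\le2dN_d$. Apply Lemma A.4 with $\alpha^0=0$ and $K=\lceil CN_d\rceil$. It gives $\mathcal R_{n,1}(v)\ge c|v|^2N_d^{-2r}$, and the first claim follows from Theorem 2.

If $E|T|^2<\infty$, then $n^{-1}A_\mu(n^{1/a}I)\to ETT^\top$ by dominated convergence. Lemma 1 gives the second claim.

(ii) Since $r>1/2$, we have $k=\lceil r\rceil<2r$. For small $\epsilon>0$ we can therefore choose $\theta$ with

$$\frac k{k+1}<\theta<\frac{2r}{a(1+\epsilon)}.$$

Put $b=1/(1+\epsilon)$ and $T=(\xi Z^b,Z)^\top$. Here $\xi$ is Bernoulli$(1/2)$ and independent of $Z$, and $P(Z>z)=z^{-\kappa}$ for $z\ge1$.

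Take $D=\mathrm{diag}(n^{(1+2rb)/a},n)$. The inequalities $TT^\top\preceq2\,\mathrm{diag}(Z^{2b},Z^2)$ and $z^{2b}/(1+z^2n^{-2r})\le n^{2rb}$ give $A_\mu(D)\preceq3D^a$. By Lemma 1 and Theorem 2,

$$\mathcal R_{n,d_2}(\mathbf e_1)\ge cn^{-2r(1+2rb)/a}.$$

The hypothesis of Lemma A.5 holds with some $m\asymp n^{1/\{1+\kappa r(1+\epsilon)\}}$, except with probability $O(e^{-cm})$. Hence $\mathcal R_{n,1}(\mathbf e_1)\le Cm^{-2r(1-\epsilon\theta)}$. The choice of $\theta$ means that $1-\epsilon\theta>(1+2rb)/a$. Taking $\kappa$ small proves (3.4).

(iii) Choose $q'\in(q,2)$. Take $\epsilon$ and $\theta$ as in (ii), with $\epsilon$ so small that $q'(1+\epsilon)<2-2\epsilon$. For an increasing sequence $m_j$, put

$$M_j=m_j^{r(1+\epsilon)},\qquad n_j=\lceil m_jM_j^{q'}\rceil.$$

Let $P_T$ give mass $M_j^{-q'}$ to each of $(0,M_j)$ and $(m_j^r,M_j)$, and the remaining mass to the origin. Let $m_j$ grow so fast that this is a probability law with $E|T|^q<\infty$, and that $M_{j-1}^2\le\log m_j$ and $2n_j\sum_{j'>j}M_{j'}^{-q'}\le1$.

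Take $n=n_j$, $m=m_j$ and $D=\mathrm{diag}(m^{1-2r\epsilon/a},m)$. For large $j$, the atoms contribute to $A_\mu(D)$ as follows.

- Those of index $j$ contribute at most $C\,\mathrm{diag}(m^{a-2r\epsilon},m^a)=CD^a$.
- Those of smaller index contribute at most $2n(\log m)I\preceq D^a$.
- Those of larger index contribute at most $D^{2r}\preceq D^a$.

Hence $\mathcal R_{n,d_2}(\mathbf e_1)\ge cm^{-2r(1-2r\epsilon/a)}$. As in (ii), Lemma A.5 gives $\mathcal R_{n,1}(\mathbf e_1)\le Cm^{-2r(1-\epsilon\theta)}$. Since $\theta<2r/a$ and $n$ is of the order of a power of $m$, (3.4) follows. ∎

### A.6. Proof of Theorem 4

Put $\bar\kappa=\min(\kappa,2)$. The matrices $M(x)$ and $P_k$ refer to $\alpha^0$, and constants may depend on $\alpha^0$.

*Step 1: moments and the lower bound.* For $0<q<\bar\kappa$ we have $\Lambda(q)<0$, so $2^qE|P_k|^q<1/2$ for some $k$. This inequality persists for $\alpha$ near $\alpha^0$, and gives $E_\alpha|T_{i+k}|^q\le E_\alpha|T_i|^q/2+C$. Uniformly in $i$ and such $\alpha$, therefore,

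$$E_\alpha\min(1,|T_i|^2/y^2)\le Cy^{-q}\qquad(y>0).\tag{A.10}$$

If $\bar\kappa=0$, this holds with $q=0$. Apply Lemma A.4 with $K=\lceil Cn^{1/(1+rq)}\rceil$ and $q$ close to $\bar\kappa$. This proves the lower bound.

*Step 2: all directions are reached.* The $M(x)$ have no common invariant subspace other than $\{0\}$ and $R^d$. Indeed, a proper invariant subspace cannot contain $\mathbf e_1$, which is cyclic for a companion matrix. The range of $M(x)-M(x')$ lies in the span of $\mathbf e_1$, so all the $M(x)$ agree on that subspace. If it were nonzero they would share an eigenvalue, contrary to (C3).

It follows that, for any unit vector $z$, the images of $z$ under products of fewer than $d$ of these matrices span $R^d$. By continuity and (C1), $\sum_{k<d}E(v^\top P_kz)^2>0$ for all unit $v$ and $z$. Compactness and the boundedness of $M$ then give $c_5>0$ with

$$\max_{0\le k<d}P(|v^\top P_kz|>c_5)\ge c_5\qquad(|v|=|z|=1).\tag{A.11}$$

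*Step 3: large values are reached.* Suppose $\kappa<2$, and fix $\kappa<q<q'$. Let $C_2=\max(1,\sup_x|M(x)|)$. We claim that for each $y\ge1$ there is an integer $k_0$ with

$$P\Big(\max_{k\le k_0}|P_k|>y\Big)\ge\tfrac12(C_2y)^{-q}.\tag{A.12}$$

Suppose this fails for a given $k_0$, and put $\mu_j=\max_{k\le j}E|P_k|^q$. Split each product at the first time its norm exceeds $y$, or at $k_0$ if that is earlier. This gives $\mu_j\le y^q\mu_{j-k_0}+\mu_j/2$ for $j\ge k_0$. Hence $\Lambda(q)\le k_0^{-1}\log(2y^q)$, which is false for large $k_0$.

Now take an independent product stopped at its first passage above $y$, and apply (A.11) with $v$ its leading right singular vector. Averaging over the $d$ values of $k$ gives, for every unit $z$,

$$P\Big(\max_{k\le k_0+d}|P_kz|>c_5y\Big)\ge\frac{c_5}{2d}(C_2y)^{-q}.$$

Fix $y$ so large that $\lambda=c_5y/2\ge2$ and the right side is at least $2\lambda^{-q'}$.

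Over a bounded number of steps, $T_{i+k}/|T_i|$ differs from the noiseless trajectory under $\alpha^0$ by at most $C\|\alpha-\alpha^0\|_\infty+C\sum_j|\varepsilon_{i+j}|/|T_i|$. The errors are independent of the tuning variables. Hence there is $b\ge1$ such that, for $\alpha$ near $\alpha^0$ and on $\{|T_i|\ge b\}$,

$$P_\alpha\Big(\max_{k\le k_0+d}|T_{i+k}|\ge\lambda|T_i|\ \Big|\ \mathcal F_{i-1}\Big)\ge\lambda^{-q'}.\tag{A.13}$$

For any value of $\kappa$, the same argument turns (A.11) into

$$P_\alpha\big(|v^\top T_{i+k}|\ge c|T_i|\text{ and }|T_{i+k}|\le C|T_i|\text{ for some }k<d\mid\mathcal F_{i-1}\big)\ge c\tag{A.14}$$

on $\{|T_i|\ge b\}$. Finally, normality of the errors gives $P_\alpha(|T_{i+1}|\ge b\mid\mathcal F_{i-1})\ge c$ from any state.

*Step 4: balance.* Fix a small $\delta>0$. Choose grid values $K\asymp n^{1/(1+r\bar\kappa)}$ and $L\asymp n^\delta$. Put $u=K^r$, so that $nu^{-\bar\kappa}\asymp K$. For $N=KI$, condition (3.3) says that, for all $i$ and all unit $v$,

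$$\frac{t_iK}L-L\le W_i(v):=\sum_{k\le i}\frac{(v^\top T_k)^2}{u^2+|T_k|^2}\le Lt_iK+L.$$

For the right inequality, use (A.10) with $r(\bar\kappa-q)\le\delta/2$, and apply Markov's inequality at $i=n$ and at the dyadic values of $i$. It holds for all $i$ and $v$ except with probability $O(n^{-\delta/2}\log n)$.

The left inequality is trivial unless $t_iK\ge L^2$. Divide time into blocks of length $\lceil C\log n\rceil$, and fix $v$.

- If $\kappa<2$, choose $q'$ with $r(q'-\kappa)\le\delta/2$. Iterate (A.13) at successive passage times until $|T|\ge u$, and then use (A.14). Given the past, a block contributes at least $c$ with probability at least $cu^{-q'}$.
- If $\kappa\ge2$, use (A.14) as soon as $|T|\ge b$. Given the past, a block contributes at least $cu^{-2}$ with probability at least $c$.

When $t_iK\ge L^2$, the number of successful blocks up to time $i$ stochastically dominates a binomial variable whose mean is at least $n^\delta$ for large $n$. By Chernoff's bound, except with probability $\exp(-cn^\delta)$,

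$$W_i(v)\ge\frac{c\,t_iKn^{-\delta/2}}{\log n}\ge\frac{2t_iK}L.$$

The function $W_i$ is $2n$-Lipschitz on the unit sphere. A union bound over $i$ and a net of mesh $1/(2n)$ proves the left inequality. Thus the regressors are $(KI,L)$-balanced with probability tending to one, uniformly for $\alpha$ near $\alpha^0$.

*Step 5: the upper bound.* Sum the inequality of Theorem 1, divided by $R^a$, over the $O(\log^2n)$ pairs in the grid. By Markov's inequality, with probability $1-O(1/\log n)$ every balanced pair has

$$\|\hat\alpha-\alpha\|^2\le R^aK^{-2r}\log^3n.$$

By Step 4, with probability tending to one the selected pair has $R^aK^{-2r}\le Cn^{\delta a(4a+5)-2\varrho}$. Choosing $\delta$ with $\delta a(4a+5)<2\epsilon$ completes the proof. ∎
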